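# Parameter-Free Variance Reduced Zeroth-Order Optimization with Unknown Noise and Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order method needs a step size and a smoothing parameter. Their best values depend on the smoothness constant $L$, the initial gap $\Delta$ and the error level $\delta$ of the function values. For nonconvex sums of $n$ functions on $\mathbb R^d$, the recent PF-VRZO method avoids tuning, but it assumes $\delta=0$ and its query bound is $\widetilde O(d\sqrt n(1+\Delta^2+L^4)\epsilon^{-2})$. We give a method that knows none of $L,\Delta,\delta$. After any number $N$ of queries beyond a start-up period, its output satisfies, with probability at least $1-1/N$,
$$\|\nabla f(\hat x)\|^2=O\Big(\frac{(d+\log N)\sqrt n\,L\Delta}{N}+\sqrt d\,L\delta\Big).$$
For $N\le2^d$, the first term is the rate of tuned ZO-SPIDER. The second is $\sqrt d$ times smaller than the standard error floor of tuned coordinate differences, and it is optimal up to a factor $\sqrt{\log N}$. For exact values we also determine the price of not knowing $L,\Delta\in[1/\rho,\rho]$. It is an additive $\Theta(n\log\log\rho)$ queries, up to $O(n\log n)$, with no factor $d$.

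## 1 Introduction

The problem studied here is
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
with smooth, possibly nonconvex components. A query returns the value of one component at one point, with an error of at most $\delta$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

With exact values and tuned parameters, ZO-SPIDER needs $O(dn+d\sqrt nL\Delta\epsilon^{-2})$ queries (Fang et al., 2018; Ji et al., 2019). The closest work to this paper, PF-VRZO (Anonymous), removes the tuning by combining an AdaGrad step size with a smoothing parameter $\mu_t\propto1/t$. This leaves two questions.

> **Q1.** Rounding and solver tolerances make $\delta$ positive, and the error $\delta/\mu_t$ of a difference quotient then grows without bound. Can the smoothing parameter adapt to unknown $L$ and $\delta$ without losing the variance-reduced rate?

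**A1.** Yes, although the gradient itself cannot be estimated adaptively. The oracle $\sin x-a\sin(x/a)$ is an exact description of a function with derivative $0$ at the origin. It is also an $a$-accurate description of $\sin x$, whose derivative there is $1$. For small $a$, no estimate has error $O(\sqrt{L\delta})$ under both readings.

We therefore seek a point that looks stationary at all smoothing radii at once. Simply alternating between radii is expensive, because one long step invalidates the recursive estimators at short radii. We group the radii into blocks so that, within a block, the decrease of the objective pays for all the estimators. A later block can undo the work of an earlier one only by exposing a wrong accuracy guess, and this happens few times.

> **Q2.** The PF-VRZO paper asks whether its logarithms and its dependence on $L$ and $\Delta$ are necessary. What does adaptivity cost when values are exact?

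**A2.** They are not necessary. Converting a gradient method by coordinate differences would multiply its tuning overhead by $d$. With function values, a trial run can be checked in $O(n)$ queries. This leads to an additive overhead that is doubly logarithmic and independent of $d$, and we prove a matching lower bound.

**Table 1.** Query bounds up to constants. Here $\rho=\max\{4,L,1/L,\Delta,1/\Delta\}$ and $d_N=d+\log N$, where $N$ is the number of queries.

| Method | Param-free? | Queries | Error $\delta$ covered |
|---|---|---|---|
| Descent with coordinate differences (Berahas et al., 2022) | no | $dnL\Delta\epsilon^{-2}$ | $\epsilon^2/(dL)$ |
| ZO-SPIDER | no | $dn+d\sqrt nL\Delta\epsilon^{-2}$ | $0$ |
| PF-VRZO | yes | $dn+\widetilde O(d\sqrt n(1+\Delta^2+L^4)\epsilon^{-2})$ | $0$ |
| Theorem 1 | yes | $d_N\big(n\log^3(n\rho)+\sqrt nL\Delta\epsilon^{-2}\big)$ | $\epsilon^2/(\sqrt dL)$ |
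| Theorem 2 | yes | $dn+d\sqrt nL\Delta\epsilon^{-2}+n\log(n\log\rho)$ | $0$ |

The contributions are:

- **Adaptation to unknown noise.** Theorem 1, the main result, adapts to $L$, $\Delta$ and $\delta$ together. Its guarantee holds for the returned point however long the method runs.
- **The price of adaptivity.** Theorem 2 matches the tuned rate for exact values, with an overhead independent of $d$.
- **Lower bounds.** Theorem 3 shows that the error floor and this overhead are essentially optimal. It also shows that noise makes the dependence on $\rho$ exponentially worse.

## 2 Preliminaries

**Remark 1.** A method is called parameter-free if its only inputs are $n$, $d$ and the starting point $x_0$. Our methods run in rounds and publish a point after each round. We write $\hat x_N$ for the last point published within $N$ queries.

**Notation.** Norms are Euclidean, $\log=\log_2$, and $v/\|v\|=0$ if $v=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Vectors $u,u_l$ are fresh uniform samples from the unit sphere. The quantities $\rho$ and $d_N$ are as in Table 1.

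**Assumption 1 (Lipschitz gradient).** Each $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

**Assumption 2 (Bounded gap).** $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.

**Assumption 3 (Inexact values).** The query $(i,x)$ returns $F_i(x)$, where $F_i$ is a fixed Borel function with $|F_i-f_i|\le\delta$ everywhere.

These assumptions hold throughout. The errors may be biased and discontinuous, and $\delta=0$ is the setting of PF-VRZO. One value of $F=\frac1n\sum_iF_i$ costs $n$ queries.

## 3 Parameter-free variance reduced zeroth-order methods

### 3.1 Zeroth-order gradient estimators

We use the random-direction and coordinate-wise estimators
$$\hat\nabla_rh(x;u)=\frac d{2r}\big[h(x+ru)-h(x-ru)\big]u,\qquad \bar\nabla_\mu h(x)=\sum_{l=1}^d\frac{h(x+\mu\mathbf e_l)-h(x)}\mu\,\mathbf e_l.$$
The accuracy attainable at radius $r$ is governed by the unknown function
$$\eta(r)=Lr+\sqrt d\,\delta/r.$$

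### 3.2 Variance reduction technique

Let $m=\lceil\sqrt n\rceil$ and let $q$ be a sample size. A *tracker* of radius $r$ stores a point $a$ and an estimate $v$ of $\nabla f(a)$. It has two operations.

- A *refresh* at $a$ sets $v$ to a least-squares solution of the equations $\langle v,u_l\rangle=[F(a+ru_l)-F(a-ru_l)]/(2r)$, $l=1,\dots,q$. It costs $2qn$ queries.
- An *update* from $a$ to $a'$, where $\|a'-a\|\le r$, adds to $v$ the average of $qm$ independent copies of $\hat\nabla_rF_i(a';u)-\hat\nabla_rF_i(a;u)$, with $i$ uniform. It costs $4qm$ queries.

A new tracker begins with a refresh. A *move* to $x$ has size $k=\lceil\|x-a\|/r\rceil$ and consists of $k$ equal updates along the segment from $a$ to $x$. If this would make more than $m$ updates since the last refresh, the tracker refreshes at $x$ instead.

Each refresh after the first can be charged to moves of total size greater than $m$. Hence a tracker making moves of sizes $k_1,k_2,\dots$ uses
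$$O\big(qm(m+k_1+k_2+\cdots)\big)\ \text{queries}.\tag{2}$$

### 3.3 Adaptive stepsize and smoothing parameter

Level $j\in\{-M,\dots,M\}$ uses $r_j=4^j$ as both step length and smoothing radius. Its threshold is
$$\tau_j=\max\{\gamma/r_j,\ s_j\}.$$
Here $\gamma$ is the current target for the decrease per step, and $s_j$ records earlier failures of the level. All thresholds will be powers of $4$.

The levels are divided into *blocks*. Start with $h=M$. Let $b$ be the smallest index minimizing $\tau_j$ over $-M\le j\le h$, form the block $[b,h]$, and continue with $h=b-1$. Every block satisfies
$$\tau_j\ge\tau_b\quad(b\le j\le h),\qquad \tau_j\ge4\tau_b\quad(j<b).\tag{3}$$

A step of level $j$ has *credit* $r_j\tau_j/2$, the decrease it is expected to achieve. Let $x$ be the current point and $z$ the last audited point.

- An *audit* compares $F(z)-F(x)$ with the total credit of the steps since $z$. If the decrease is at least the credit, the credit is accepted and $z\leftarrow x$. Otherwise, bisection of this list of steps finds one step whose decrease in $F$ is less than its credit. The audit then resets $x\leftarrow z$ and blames the level of that step.
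- To *blame* level $j$ is to set $s_j\leftarrow4\tau_j$ and abandon the current pass of the algorithm at once.

### 3.4 Parameter-free method (random-direction estimator)

The absolute integer constants $C_0,C_1$ are fixed in Appendix C.

**Algorithm 1.** Run one round for each $M=2,4,8,\dots$. At the start of a round set
$$q=\lceil C_0(d+\log(nM))\rceil,\quad B=C_1qnM^3,\quad x=z=x_0,\quad\gamma=4^M,\quad s_j=0.$$
Repeat the following *pass* until the round has used $B$ queries. Then publish the endpoint of the last completed pass, or $x_0$ if there is none.

1. Compute the thresholds and the blocks.
2. Take the blocks $[b,h]$ in the order in which they were formed. For each one, start a new tracker at $x$ for each of its levels, and repeat the following until the block is closed.
   - *Scan.* For $j=b,\dots,h$, move tracker $j$ to $x$, stopping at the first $j$ with $\|v_j\|>\tau_j$. If there is no such $j$, audit, close the block and go to the next block.
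   - *Step.* Set $x\leftarrow x-r_jv_j/\|v_j\|$.
   - *Check.* If the path travelled since some block $[b',h']$ of this pass was closed has length at least $r_{b'}$, audit and then blame $b'$. Otherwise, audit if the credit since $z$ is at least $m\gamma$.
3. When all blocks are closed, the pass is complete. Set $\gamma\leftarrow\gamma/4$.

**Explanation of Algorithm 1.** The method never decides which radius is correct. It raises a threshold only when function values show that the threshold was too small for its radius. A completed pass ends close to a point accepted by each level.

The analysis of a round has three parts, proved in Appendix C.

**Lemma 1 (Part I: accuracy).** *With probability at least $1-1/(19B)$, every estimate produced in the round by a tracker of radius $r$ satisfies $\|v-\nabla f(a)\|\le7\eta(r)$.*

Call this event $\mathcal E$.

**Lemma 2 (Part II: stationarity at all radii).** *On $\mathcal E$, we always have $s_j\le72\eta(r_j)$, and a completed pass with target $\gamma$ ends at a point $x$ with*
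$$\|\nabla f(x)\|\le\min_{|j|\le M}\big\{\gamma/r_j+80\,\eta(r_j)\big\}.$$

**Lemma 3 (Part III: cost).** *A pass, completed or not, whose audits accept total credit $W$ uses $O(qnM+q\sqrt n\,W/\gamma)$ queries. The implied constant does not depend on $C_0$ or $C_1$.*

**Theorem 1.** *If $N\ge Cd_Nn\log^3(n\rho)$, then Algorithm 1 satisfies*
$$\|\nabla f(\hat x_N)\|^2\le C\Big(\frac{d_N\sqrt n\,L\Delta}N+\sqrt d\,L\delta\Big)$$
*with probability at least $1-1/N$, and also in expectation.*

### 3.5 Parameter-free method (coordinate-wise estimator)

In this subsection $\delta=0$.

**Algorithm 2.** Run one round for each power of two $T=2^J\ge n(1+\frac{\log n}d)$, in increasing order. In each round set $R=2^{\lceil dT/n\rceil}$ and $\mu=2^{-R}/(dT^2)$.

1. Compute $g=\bar\nabla_\mu f(x_0)$. Call an integer $p\in(-R,R]$ *good* if $f(x_0)-f(x_0-2^pg/\|g\|)\ge2^p\|g\|/2$, and *bad* otherwise. Declare $-R$ good and $R+1$ bad. By bisection, find a good $p$ with $p+1$ bad. Set $\alpha_0=2^p$.
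2. For $j=0,\dots,J$, run the following trial from $x_0$, with $v_0=g$ and batch size $a_j=(J-j+1)^2$.
   - For $0\le t<2^j$, set $x_{t+1}=x_t-\alpha_jv_t/\|v_t\|$. For $t\ge1$, take $v_t=\bar\nabla_\mu f(x_t)$ if $n$ divides $t$. Otherwise $v_t$ is $v_{t-1}$ plus the average of $\bar\nabla_\mu f_i(x_t)-\bar\nabla_\mu f_i(x_{t-1})$ over $a_j$ independent uniform indices $i$.
   - Compute $V=2^{-j}\sum_{t<2^j}\|v_t\|$ and $A=[f(x_0)-f(x_{2^j})]/(2^j\alpha_j)$.
   - Draw $\hat t$ uniformly from $\{t<2^j:\|v_t\|\le2V\}$. Set $y_j=x_{\hat t}$ and
   $$E=\sqrt d\,\max_{l\le3}\Big|\frac{f(y_j+\mu u_l)-f(y_j)}\mu-\langle v_{\hat t},u_l\rangle\Big|.$$
   - If $V+E\le2A$, *accept* $y_j$ and set $\alpha_{j+1}=\alpha_j$. Otherwise *reject* $y_j$ and set $\alpha_{j+1}=\alpha_j/4$.
3. Among $x_0$, the last accepted point and the last rejected point (when these exist), publish the one with the smallest $\|\bar\nabla_\mu f\|$.

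**Explanation of Algorithm 2.** Acceptance bounds the gradient in terms of $\Delta$, and rejection bounds it in terms of $L$. The statistic $E$ measures the estimator's error with $4n$ queries. All trials share the gradient $g$, and their costs sum geometrically.

Put $\beta=\sqrt dL\mu$, $\alpha_*=\sqrt{\Delta/(\sqrt nLT)}$ and $\omega=\sqrt nL\alpha_*=\Delta/(T\alpha_*)$. The following results are proved in Appendix D.

**Lemma 4 (Part I: initial step).** *If $\alpha_0>2^{-R}$, then $\|g\|\le2\Delta/\alpha_0$. If $\alpha_0<2^R$, then $\|g\|\le2L\alpha_0+2\beta$.*

**Lemma 5 (Part II: one trial).** *Suppose $\rho\le2^R$. There are random variables $\theta_j,Z_j\ge0$ with $\mathbb E\theta_j^{-2}\le3$ and $\mathbb E[Z_j^2\mathbf 1\{\alpha_j\le\alpha_*\}]\le C\omega^2/a_j$ such that*
$$\|\nabla f(y_j)\|\le\begin{cases}(4+2/\theta_j)\big(\Delta/(2^j\alpha_j)+\beta\big)&\text{if }y_j\text{ is accepted},\\ 2L\alpha_j+Z_j&\text{if }y_j\text{ is rejected}.\end{cases}$$

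**Theorem 2.** *If $\delta=0$ and $N\ge Cn(d+\log n+\log\log\rho)$, then Algorithm 2 satisfies*
$$\mathbb E\|\nabla f(\hat x_N)\|^2\le C\,d\sqrt n\,L\Delta/N.$$

**Remark 2 (Discussion of the complexity).** If $d\ge\log n$ and $\rho\le2^{2^d}$, Algorithm 2 matches the entire tuned bound $O(dn+d\sqrt nL\Delta\epsilon^{-2})$. Its very small $\mu$ relies on exact arithmetic.

## 4 Lower bounds

**Theorem 3.** *Fix $n,d,N\ge1$ and a randomized algorithm that is given $x_0=0$, makes at most $N$ queries and outputs $\hat x$. In each case below there is an instance on which the stated inequality holds with probability at least $1/4$.*

*(a) For any prescribed $L,\Delta,\delta>0$, which the algorithm may know,*
$$\|\nabla f(\hat x)\|^2\ge cL\min\big\{\Delta,\ \delta\sqrt{d/\log(2N)}\big\}.$$

*(b) With $\delta=0$ and $\log\log\rho\le C(N/n+\log(2n))$, we have $\|\nabla f(\hat x)\|^2\ge cL\Delta$.*

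*(c) For any integer $k\ge1$, with $\delta=2^{-k}\Delta$ and $\log\rho\le CkN$, we have $\|\nabla f(\hat x)\|^2\ge cL\Delta$.*

The proof is in Appendix E. The starting point already satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$. By (b), improving this by a large constant factor over the whole range $\rho$ requires $\Omega(n\log\log\rho)-O(n\log(2n))$ queries, which matches Theorem 2. By (c), with noise it requires $\Omega(\log\rho/\log(\Delta/\delta))$ queries. A power of $\log\rho$ in Theorem 1 is therefore unavoidable.

## 5 Conclusion

The step size and the smoothing parameter can both be chosen without knowing the smoothness, the gap or the error level. Several gaps remain:

- The error floor is determined only up to $\sqrt{\log N}$, and the exact-value overhead only up to $O(n\log n)$.
- The start-up cost in Theorem 1 exceeds its lower bound.
- The proof of Theorem 1 needs the errors to be fixed functions of the query.
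- We do not prove that the tuned term $d\sqrt nL\Delta\epsilon^{-2}$ is itself optimal.

## References

- Anonymous. Parameter-free variance reduced zeroth-order optimization for nonconvex problems. Manuscript under review.
- A. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, 1984.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- A. Berahas, L. Cao, K. Choromanski, K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 2022.
- Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.
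- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- R. Freivalds. Fast probabilistic algorithms. *MFCS*, 1979.
- K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
- W. Jiang, S. Yang, Y. Wang, L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.
- C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
- A. Kavis, S. Skoulakis, K. Antonakopoulos, L. Dadi, V. Cevher. Adaptive stochastic variance reduction for non-convex finite-sum minimization. *NeurIPS*, 2022.
- P. Khanh, B. Mordukhovich, D. Tran. Globally convergent derivative-free methods in nonconvex optimization with and without noise. *Math. Program.*, 2025.
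- N. Marumo, A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- H.-J. Shi, Y. Xie, M. Xuan, J. Nocedal. Adaptive finite-difference interval estimation for noisy derivative-free optimization. *SIAM J. Sci. Comput.*, 2022.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.
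- S. Yang, Y. Yang. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688, 2026.

## A Related work

### A.1 Zeroth-order optimization

The recursive estimator is due to Nguyen et al. (2017) and Fang et al. (2018). The use of spherical concentration for two-point estimators comes from Shamir (2017). Bias bounds of order $\sqrt d\,\delta/r$, and the idea of hiding a direction inside the error tolerance, come from work on approximate oracles (Singer and Vondrák, 2015; Risteski and Li, 2016; Jin et al., 2018). Theorem 3(a) adapts that idea.

Shi et al. (2022) choose the difference interval when a noise level is supplied. For a single function, Khanh et al. (2025) show that finite-difference iterates reach near-stationary points without that information. We know of no earlier method that combines the finite-sum rate with the floor $\sqrt dL\delta$. The example in A1 is a form of the obstruction of Bakushinskii (1984).

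### A.2 Parameter-free optimization

Kavis et al. (2022), Jiang et al. (2024) and Marumo and Takeda (2026) give adaptive first-order methods for finite sums. Without tuning, their bounds do not have the dependence $L\Delta$. Carmon and Hinder (2024) study the price of adaptivity for convex problems, and Yang and Yang (2026) prove that an unknown scale cannot be identified at uniformly bounded cost.

Three further ingredients are borrowed. Bisection on the exponent of a step size follows Carmon and Hinder (2022). Acceptance by observed decrease is classical (see Cartis and Scheinberg, 2018), and Wu et al. (2026) apply it to whole variance-reduced epochs. The statistic $E$ is a random projection check in the style of Freivalds (1979).

## B Useful facts

**Fact B.1.** If $\nabla h$ is $L$-Lipschitz, then $|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac L2\|y-x\|^2$. Consequently $\|\bar\nabla_\mu h(x)-\nabla h(x)\|\le\sqrt dL\mu$ and $\|\nabla h(x)\|^2\le2L(h(x)-\inf h)$.

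**Fact B.2** (Flaxman et al., 2005). For $h\in C^1$, the vector $\mathbb E\hat\nabla_rh(x;u)$ is the average of $\nabla h$ over the ball of radius $r$ around $x$.

**Fact B.3** (Vershynin, 2018, Theorem 5.1.4, Section 2.7, Corollary 4.2.13, Theorem 4.6.1). Let $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

1. An odd $\kappa$-Lipschitz function $h$ on the unit sphere satisfies $\|h(u)\|_{\psi_2}\le C\kappa/\sqrt d$.
2. $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. If $\|X\|_{\psi_1}\le\kappa$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{C\lambda^2\kappa^2}$ for $|\lambda|\le c/\kappa$.
3. There is a set of at most $5^d$ unit vectors $w$ such that $\|v\|\le2\max_w\langle w,v\rangle$ for all $v$.
4. If $q\ge Cd$, then $\frac dq\sum_{l\le q}u_lu_l^\top\succeq\frac12I$ with probability at least $1-2e^{-cq}$.

**Fact B.4.** We have $\mathbb Euu^\top=I/d$. For a unit vector $w$ and $t>0$,
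$$\Pr(|\langle u,w\rangle|>t)\le2e^{-dt^2/2},\qquad\Pr(\sqrt d\,|\langle u,w\rangle|\le t)\le t.$$
The first inequality is the spherical cap bound (Ball, 1997). The second is immediate for $d\le2$. For $d\ge3$ it holds because the density of $\langle u,w\rangle$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$.

## C Proofs for the random-direction method

### C.1 Part I

*Proof of Lemma 1.* Fix $r$, write $\eta=\eta(r)$, and let $G(x)=\mathbb E\hat\nabla_rF(x;u)$. By Fact B.2, the contribution of $f$ to $G(x)$ is within $Lr$ of $\nabla f(x)$. The contribution of $F-f$ has inner product at most $(d\delta/r)\,\mathbb E|\langle u,w\rangle|\le\sqrt d\,\delta/r$ with every unit vector $w$. Hence
$$\|G(x)-\nabla f(x)\|\le\eta\quad\text{for all }x.\tag{4}$$

Consider the refresh residual $\hat\nabla_rF(a;u)-d\langle\nabla f(a),u\rangle u$ and the update term $\hat\nabla_rF_i(a';u)-\hat\nabla_rF_i(a;u)$. Their means are $G(a)-\nabla f(a)$ and $G(a')-G(a)$. Each has the form $X=d(\xi_0(u)+\xi_1(u))u$, where the errors contribute $|\xi_1|\le2\delta/r$ and $\xi_0$ is odd. In the two cases, $\nabla\xi_0(u)$ equals
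$$\tfrac12\sum_\pm\big[\nabla f(a\pm ru)-\nabla f(a)\big]\qquad\text{and}\qquad\tfrac12\sum_\pm\big[\nabla f_i(a'\pm ru)-\nabla f_i(a\pm ru)\big].$$
Both have norm at most $Lr$ on the unit ball. By Fact B.3(1,2), for every unit vector $w$ and conditionally on the past,
$$\|\langle w,X\rangle\|_{\psi_1}\le d\cdot\frac{C\eta}{\sqrt d}\cdot\frac C{\sqrt d}\le C\eta.$$

Let $k\in\{1,m\}$, and let $S$ be $1/(qk)$ times a running sum of at most $qk^2$ such terms, each conditionally centred. For $0<\lambda\le cq/\eta$, Fact B.3(2) and the maximal inequality for nonnegative supermartingales give
$$\Pr\big(\sup\langle w,S\rangle>\eta/2\big)\le\exp\big(-\lambda\eta/2+C\lambda^2\eta^2/q\big).$$
Take $\lambda$ to be a small multiple of $q/\eta$. Fact B.3(3) then gives $\Pr(\sup\|S\|>\eta)\le5^de^{-cq}$.

For a refresh at $a$ with result $v_0$, the normal equations say that $(\frac dq\sum_lu_lu_l^\top)(v_0-\nabla f(a))$ is the average of the $q$ residuals. By (4) and the case $k=1$, this average has norm at most $2\eta$ outside the exceptional event. Fact B.3(4) then gives $\|v_0-\nabla f(a)\|\le4\eta$.

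After at most $m$ updates ending at $a'$, the conditional means telescope, so $v=v_0+G(a')-G(a)+S$ with $k=m$. Applying (4) at $a$ and $a'$ gives $\|v-\nabla f(a')\|\le7\eta$.

A round contains at most $C_1M^3$ refreshes, each with three exceptional events. The total failure probability is at most $4C_1M^35^de^{-cq}$. This is at most $1/(19B)$ when $C_0$ is large enough in terms of $C_1$. ∎

### C.2 Part II

*Proof of Lemma 2.* Call level $j$ *sound* if $\tau_j\ge18\eta(r_j)$. We show that on $\mathcal E$ a sound level is never blamed.

By Fact B.1, a step of a sound level $j$ decreases $F$ by at least
$$r_j\big(\|v_j\|-7\eta(r_j)\big)-\tfrac12Lr_j^2-2\delta\ \ge\ r_j\big(\tau_j-9\eta(r_j)\big)\ \ge\ r_j\tau_j/2.$$
So an audit never blames a sound level.

Next suppose that a check blames $b$, whose block was closed at the point $y$. Let $P$ be the length of the path from $y$ to the current point $x$. Its steps have levels below $b$, and a check follows every step, so $r_b\le P\le2r_b$. Audits succeeded at $y$, at $x$ and whenever they ran in between. By (3),
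$$F(y)-F(x)\ge2\tau_bP.$$
When the block closed, $\|v_b\|\le\tau_b$, so $\|\nabla f(y)\|\le\tau_b+7\eta(r_b)$. If $b$ were sound, Fact B.1 would give
$$F(y)-F(x)\le P\big(\tau_b+7\eta(r_b)\big)+\tfrac12LP^2+2\delta\le P\big(\tau_b+9\eta(r_b)\big)\le\tfrac32\tau_bP,$$
a contradiction. Only unsound levels are blamed, and therefore $s_j\le72\eta(r_j)$ always.

Finally, let a completed pass end at $x$. Take any level $j$, and let its block $[b,h]$ have been closed at $y$. No check blamed $b$, so $\|x-y\|<r_b\le r_j$. At $y$ we had $\|v_j\|\le\tau_j$. Thus
$$\|\nabla f(x)\|\le\tau_j+7\eta(r_j)+Lr_j\le\gamma/r_j+80\eta(r_j).\qquad∎$$

### C.3 Part III

*Proof of Lemma 3.* Consider a block $[b,h]$ with $K=h-b+1$ levels, in which credit $W'$ is accepted. Let $P$ be the length travelled in the block before its last scan. By (3) and $r_b\tau_b\ge\gamma$, a step of level $j$ satisfies $r_j/r_b\le r_j\tau_j/\gamma$. At the start of every scan, the unaudited credit is less than $m\gamma$. Hence
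$$P/r_b\le2W'/\gamma+2m.$$

A scan that stops at $j$ makes $j-b+1\le r_j/r_b$ moves. Including the last scan, there are at most $P/r_b+K$ moves. Each tracker travels a distance of at most $P$, and rounding up adds at most one to the size of each move. The total size of all moves is therefore at most
$$P/r_b+K+\sum_{j\ge b}P/r_j\le3P/r_b+K.$$
By (2), the trackers of the block use $O(qm(mK+W'/\gamma))$ queries. Summing over the blocks and using $m^2\le4n$ gives the claimed bound for the trackers.

A successful audit costs $O(n)$ queries. At most $W/(m\gamma)$ successful audits are triggered by credit, and there are $O(M)$ others. At most one audit fails. Every step has credit at least $\gamma/2$, so the failed audit covers at most $2m$ steps. Its bisection costs $O(n\log(2m))=O(qn)$ queries. ∎

### C.4 Final proof for the random-direction estimator

*Proof of Theorem 1.* Every published point $\hat x$ has $F(\hat x)\le F(x_0)$. By Fact B.1, on every run,
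$$\|\nabla f(\hat x)\|^2\le2L(\Delta+2\delta).\tag{5}$$
This proves the theorem when $\sqrt d\,\delta>\Delta$. It also shows that the probability bound implies the expectation bound. From now on assume $\sqrt d\,\delta\le\Delta$.

Successive budgets grow by a factor between $8$ and $16$. The hypothesis on $N$ ensures that some round is finished, and the last finished round has $B\le N\le19B$. In that round $q\le Cd_N$. Put $T=mM^3$. Then
$$1/T\le Cd_N\sqrt n/N.$$
If the constant in the hypothesis is large, then $M$ is a large multiple of $\log(n\rho)$, so $4^M\ge4\rho T$.

Let $\gamma_*$ be the smallest power of $4$ that is at least $\max\{\Delta/T,\sqrt d\,\delta\}$, and let $r_*=\sqrt{\gamma_*/L}$. Both numbers lie in $[1/(\rho T),4\rho]\subseteq[4^{-M},4^M]$.

Work on $\mathcal E$, which has probability at least $1-1/N$, and count the passes with $\gamma\ge\gamma_*$. At most $2M+1$ of them are completed. If they blame level $j$ a total of $k\ge1$ times, then $s_j\ge4^k\gamma_*/r_j$. Lemma 2 gives
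$$4^k\le72\,\frac{Lr_j^2+\sqrt d\,\delta}{\gamma_*}\le72(4^{4M}+1).$$
So $k=O(M)$, and there are $O(M^2)$ such passes.

The credit accepted in the whole round is at most $F(x_0)-\inf F\le\Delta+2\delta$. By Lemma 3, the passes with $\gamma\ge\gamma_*$ use
$$O\big(qnM^3+q\sqrt n\,(\Delta+2\delta)/\gamma_*\big)=O(qnM^3)$$
queries. Fix $C_1$ larger than this implied constant, and then fix $C_0$ as in Lemma 1. The round then completes a pass with $\gamma=\gamma_*$ within its budget, so its last completed pass has $\gamma\le\gamma_*$.

Choose $j$ with $r_*/4<r_j\le r_*$. By Lemma 2,
$$\|\nabla f(\hat x_N)\|\le4\gamma_*/r_*+80(Lr_*+4\gamma_*/r_*)=404\sqrt{L\gamma_*}.$$
Since $\gamma_*\le4(\Delta/T+\sqrt d\,\delta)$, the theorem follows. ∎

## D Proofs for the coordinate-wise method

### D.1 Part I

*Proof of Lemma 4.* If $p>-R$, the test held at $p$, so $\alpha_0\|g\|/2\le\Delta$. If $p<R$, the test failed at $p+1$. Fact B.1 then gives $\alpha_0\|g\|>2\alpha_0(\|g\|-\beta)-2L\alpha_0^2$, which is the second claim. ∎

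### D.2 Part II

*Proof of Lemma 5.* From $\rho\le2^R$ and $T\ge n$ we get
$$2^{-R}/T\le\alpha_*\le2^R,\qquad\beta\le L\alpha_*/T\le\omega/T.\tag{6}$$
In trial $j$, put $e_t=v_t-\nabla f(x_t)$ and $\bar e=2^{-j}\sum_{t<2^j}\|e_t\|$. Fact B.1 gives
$$f(x_{t+1})\le f(x_t)-\alpha_j\|v_t\|+\alpha_j\|e_t\|+L\alpha_j^2/2.$$
Summing over $t$,
$$V\le A+\bar e+L\alpha_j/2.\tag{7}$$

Let $w$ be the direction of $e_{\hat t}$, or a fixed unit vector if $e_{\hat t}=0$. Set $\theta_j=\sqrt d\max_{l\le3}|\langle u_l,w\rangle|$. Conditionally on everything before the $u_l$ are drawn, Fact B.4 gives $\mathbb E\theta_j^2\le3$ and $\Pr(\theta_j\le t)\le t^3$. Hence
$$\mathbb E\theta_j^{-2}\le\int_0^\infty\min\{1,s^{-3/2}\}\,ds=3.$$
By Fact B.1 and the choice of $\hat t$,
$$\big|E-\theta_j\|e_{\hat t}\|\big|\le\beta,\qquad\|\nabla f(y_j)\|\le2V+\|e_{\hat t}\|.\tag{8}$$

If $y_j$ is accepted, then $V$ and $E$ are at most $2A\le2\Delta/(2^j\alpha_j)$, and (8) gives the first bound. If $y_j$ is rejected, then $2A<V+E$, and (7) gives $V\le E+2\bar e+L\alpha_j$. The second bound follows with $Z_j=2E+4\bar e+\|e_{\hat t}\|$.

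To bound $Z_j$, condition on the earlier trials and suppose $\alpha_j\le\alpha_*$. Each sampled difference has norm at most $L\alpha_j+2\beta\le3L\alpha_*$. The vector $v_t-\bar\nabla_\mu f(x_t)$ is a sum of fewer than $n$ martingale differences, so its second moment is at most $9\omega^2/a_j$. Since $a_j\le T^2$, (6) gives $\beta\le\omega/\sqrt{a_j}$. Thus $\mathbb E\|e_t\|^2\le16\omega^2/a_j$, and the same bound holds for $\mathbb E\bar e^2$.

At least half of the indices are eligible to be $\hat t$, so $\mathbb E\|e_{\hat t}\|^2\le32\omega^2/a_j$. Together with (8) and the conditional bound on $\mathbb E\theta_j^2$, this gives $\mathbb EZ_j^2\le C\omega^2/a_j$. ∎

### D.3 Final proof for the coordinate estimator

*Proof of Theorem 2.* Steps 1 and 3 cost $O(dn+n\log R)=O(dT)$ queries. Trial $j$ costs $O(da_j2^j+n)$. Moreover,
$$\sum_ja_j2^j\le12T,\qquad n(J+1)=n\log n+n\log(2T/n)\le3dT.$$
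So a round costs $O(dT)$. Under the hypothesis on $N$, some round is finished, and the last one has $T\ge cN/d$. With a large enough constant in the hypothesis, that round also has $\rho\le2^R$.

It suffices to show $\mathbb E\|\nabla f(\hat x_N)\|^2\le C\omega^2$, because $\omega^2=\sqrt nL\Delta/T$. Define $Y,Z\ge0$ by
$$Y^2=25\,\omega^2\sum_{j=0}^J4^{j-J}(4+2/\theta_j)^2,\qquad Z^2=\sum_{j=0}^JZ_j^2\,\mathbf 1\{\alpha_j\le\alpha_*\}.$$
By Lemma 5 and $\sum_j1/a_j\le2$, we have $\mathbb E(Y^2+Z^2)\le C\omega^2$. There are two cases.

*Case 1: $\alpha_{J+1}\le\alpha_*/4$.* If some point was rejected, the last rejected point $y_j$ has $\alpha_j=4\alpha_{J+1}\le\alpha_*$, so $\|\nabla f(y_j)\|\le2\omega+Z$. If none was rejected, then $\alpha_0\le\alpha_*/4<2^R$. Lemma 4 and (6) give $\|\nabla f(x_0)\|\le4\omega$.

*Case 2: $\alpha_{J+1}>\alpha_*/4$.* If some point was accepted, the last accepted point $y_j$ has $\alpha_j=4^{J-j}\alpha_{J+1}$. By (6), $\Delta/(2^j\alpha_j)+\beta\le5\cdot2^{j-J}\omega$, so $\|\nabla f(y_j)\|\le Y$. If none was accepted, then $\alpha_0>T^2\alpha_*\ge2^{-R}$. Lemma 4 gives $\|\nabla f(x_0)\|\le3\omega$.

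The selection in step 3 loses at most $2\beta\le2\omega$. In every case, $\|\nabla f(\hat x_N)\|\le6\omega+Y+Z$. Squaring and taking expectations completes the proof. ∎

## E Proof of the lower bounds

In each part we draw a random instance and fix the algorithm's coins. Averaging then yields one instance for the randomized algorithm. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

### E.1 Part (a)

For a uniform unit vector $u$, let $h(x)=\langle u,x\rangle(1-\chi(\|x\|))$. Its Hessian has norm at most an absolute constant $\kappa\ge1$. Define $s>0$ by $Ls^2=\min\{\Delta,\delta\sqrt{d/\ln(8N)}\}$, and let every component equal
$$f(x)=\frac L4\|x\|^2-\frac{Ls^2}{4\kappa}h(x/s).$$
The Hessian of $f$ lies between $\frac L4I$ and $\frac{3L}4I$. The minimizer is $x^*=su/(2\kappa)$, and the gap is at most $Ls^2\le\Delta$. The oracle returns $\frac L4\|x\|^2$ whenever this is within $\delta$ of $f(x)$, and returns $f(x)$ otherwise.

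Run the algorithm on the oracle $\frac L4\|x\|^2$. Its queries and output are then independent of $u$. At a query $x\ne0$, the perturbation is at most $\frac12Ls^2|\langle u,x/\|x\|\rangle|$, and at $x=0$ it vanishes. By Fact B.4, it exceeds $\delta$ with probability at most $2(8N)^{-2}$. So the true run coincides with this run with probability at least $31/32$.

With probability at least $1/2$, the output of this run has $\langle\hat x,u\rangle\le0$, and then $\|\hat x-x^*\|\ge\|x^*\|$. When both events occur, strong convexity gives $\|\nabla f(\hat x)\|\ge Ls/(8\kappa)$. ∎

### E.2 Part (b)

Let $t$ denote the first coordinate of $x$. For an integer $J\ge1$, put
$$g_J(t)=-t+2t\,\chi(t/2^J).$$
This equals $-t$ for $t\le2^J$ and $t$ for $t\ge2^{J+1}$. Its gap from $0$ is at most $\Delta=2^{J+1}$, and $|g_J'|=1$ outside $(2^J,2^{J+1})$.

Let $\phi_j(t)=\chi(t/2^j)-\chi(t/2^{j+1})$. At each $t$, at most two of these functions are nonzero, and $|(t\phi_j)''|\le C2^{-j}$. Draw $J$ uniformly from $\{1,\dots,R\}$, where $R=\lceil2n^2e^{4N/n}\rceil$. Draw independent uniform indices $\pi_j\in\{1,\dots,n\}$, and set
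$$f_i(x)=-t+2t\sum_{j\ge1}c_{ij}\phi_j(t),\qquad c_{ij}=\begin{cases}0&j<J,\\1&J\le j<J+n,\\n\,\mathbf 1\{i=\pi_j\}&j\ge J+n.\end{cases}$$
The average of the components is $g_J$. Since $c_{ij}2^{-j}\le2^{-J}$, each component is $L$-smooth with $L=C2^{-J}$. Thus $L\Delta$ is an absolute constant, and $\rho\le C2^R$ gives the stated range.

Each query is answered by reading at most two entries of the table $(c_{ij})$. By remembering entries and adding dummy reads, we may assume that exactly $Q=2N$ distinct entries are read. A string $a\in\{0,n\}^Q$ of answers determines the entries read and the output. Let $S(a)$ be the set of $J$ for which some column read lies in $[J,J+n)$, or the output has $t\in(2^J,2^{J+1})$. Then
$$|S(a)|\le Qn+1\le n^2e^{Q/n}.$$

Let $\tilde a$ be the answer string obtained when the columns in $[J,J+n)$ are replaced by zeros. If $J\notin S(\tilde a)$, the true run coincides with this modified run, and $\|\nabla f(\hat x)\|=1$.

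If $a$ has $|a|$ nonzero answers, the event $\tilde a=a$ requires $\pi_j=i$ for $|a|$ distinct prescribed entries $(i,j)$. Hence $\Pr(\tilde a=a\mid J)\le n^{-|a|}$, and
$$\Pr\big(J\in S(\tilde a)\big)\le\frac1R\sum_a|S(a)|\,n^{-|a|}\le\frac{n^2e^{Q/n}}R\Big(1+\frac1n\Big)^Q\le\frac12.\qquad∎$$

### E.3 Part (c)

Draw $J$ uniformly from the first $2(N+1)$ positive multiples of $k+1$. Let every component equal $g_J(t)$, with $L=C2^{-J}$ and $\Delta=2^{J+1}$. Then $\log\rho\le CkN$.

The oracle returns $g_J(t)$ on the interval $I_J=(2^{J-k},2^{J+1})$ and $|t|$ elsewhere. Its error is at most $2^{J+1-k}=\delta$. The intervals $I_J$ are disjoint, so the queries and output of the run on the oracle $|t|$ meet at most $N+1$ of them. With probability at least $1/2$, they miss the true interval. The true run then coincides with this run, and $\|\nabla f(\hat x)\|^2=1\ge cL\Delta$. ∎
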